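# Limits of Cumulative Innovation-Driven Communication for Remote State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor runs a steady-state Kalman filter for a linear time-invariant Gaussian system. It sends its estimate over an ideal channel when the normalized innovation energy accumulated since the last packet exceeds a time-varying threshold. Bian, Chen and Li proposed this scheme, bounded its mean square error (MSE) from above, and optimized its thresholds. We bound its averaged or discounted MSE matrix from below, for every such system and every choice of thresholds. As a consequence, periodic transmission at no more than $(1+\sqrt{2/q})^4$ times the rate is at least as accurate in the long run, where $q$ is the innovation dimension. For nonincreasing thresholds we find the best factor, which is 3 for $q=1$ and 2 for $q=2$. The main tool is an inequality for the last increments of a chi-square random walk at its first crossing of an arbitrary boundary. Under the average cost criterion, we also prove that for every fixed system, as packets become expensive, the best thresholds recover a vanishing fraction of what optimal event triggering saves over periodic transmission.

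## I. Introduction

Networked sensors have limited energy and bandwidth. Event-triggered communication (ETC) spends these resources on the data that matter most, and its usual benchmark is periodic transmission. At equal rates, ETC reduces the error variance of a scalar integrator by a factor of three [3]. For $n$-dimensional integrators the factor lies between $1+2/n$ and $3$ [4]. For general linear systems, optimal triggers are characterized by dynamic programming [5]. A trigger within a factor of six of optimal was given in [6], and rollout policies that improve on periodic ones in [7].

Another line of work seeks triggers for which the minimum MSE (MMSE) estimator has an exact form. The authors of [2] obtained one by thresholding the cumulative normalized innovation, and proved that its MSE is bounded. Bian, Chen and Li [1] let the threshold vary with time. They gave an upper bound on the MSE and optimized nonincreasing thresholds by a Markov decision process. Their comparison was with fixed thresholds, which leaves open how much of the benefit of ETC this family can deliver. Limits of ETC relative to periodic schemes are known in other settings, namely maximum-norm triggers for high-dimensional integrators [8] and worst-case $\ell_2$ gain [9]. We know of none for the scheme of [1], [2].

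This paper gives such limits. It makes three contributions.

1) We bound the expected energy of the last $m$ innovations before a transmission, uniformly over all threshold sequences. The closest classical results are the inequalities of Lorden [10] and Chang [11] for the overshoot of a constant level. For arbitrary boundaries the overshoot has no uniform bound, and a different argument is needed.

2) We derive a nonasymptotic lower bound on the MSE matrix. It shows that the scheme saves at most a constant factor in rate over periodic transmission. For nonincreasing thresholds the constant is exact.

3) We determine how the best thresholds perform under the average cost as the packet price grows. With $T$ the optimal period and $\nu$ an odd integer determined by the system, the relative savings over periodic transmission are as follows.

| Open-loop error | Best thresholds | Optimal ETC |
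|---|---|---|
| bounded | zero above a finite price | positive |
| grows polynomially | $\sim 1/(q\nu T)$ | at least a constant |
| grows exponentially | $O(T^{-3/2})$, sharp along a sequence | at least of order $1/T$ |

Section II gives the model. Section III proves the crossing inequality, and Section IV the MSE bound. Section V treats the optimal cost. Section VI revisits the example of [1].

*Notation:* A prime denotes transpose and $\dagger$ the pseudoinverse. Matrices are ordered as quadratic forms. We write $x^+=\max(x,0)$ and $\mathbb E[X;F]=\mathbb E[X\mathbf 1(F)]$. The relation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means $f=O(g)$ and $g=O(f)$. Implied constants may depend on the system but never on the thresholds.

## II. System model

Consider the system
$$x_{k+1}=Ax_k+\omega_k,\qquad y_k=Cx_k+\eta_k,\qquad x_k\in\mathbb R^n.$$

**Assumption 1.** The initial state and the zero-mean white noises are Gaussian and independent. The noise covariances are $Q$ and $R>0$.

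**Assumption 2.** As in [1, Sec. V], the local Kalman filter is in steady state, with prior and posterior covariances $\hat P$ and $\bar P$. The matrix $W=\hat P-\bar P$ has rank $q\ge1$.

Write $W=GG'$ with $G\in\mathbb R^{n\times q}$. The local estimate obeys
$$\hat x^L_k=A\hat x^L_{k-1}+G\epsilon_k,$$
where the normalized innovations $\epsilon_k$ are i.i.d. $\mathcal N(0,I_q)$.

A *policy* chooses $\gamma_k\in\{0,1\}$ from $y_0,\dots,y_k$ and an independent random seed known to both ends. If $\gamma_k=1$, the remote center receives $\hat x_k^L$. We take $\gamma_0=1$. The center uses the MMSE estimator given all its information, including silences, and $P_k$ is its conditional MSE matrix.

**Definition 1.** A policy is *cumulative* if
$$\gamma_k=\mathbf 1\big(\|\epsilon_{t+1}\|^2+\dots+\|\epsilon_k\|^2>\delta_k\big),$$
where $t$ is the last transmission time before $k$, and $\delta_k\in[0,\infty]$ is any function of $k$ and the center's information at time $k-1$. It is *monotone* if the thresholds are nonincreasing between transmissions.

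This includes the scheme of [1]. Monotonicity is Assumption 3 there.

Put
$$M_m=A^{m-1}W(A^{m-1})',\qquad w_m=\operatorname{tr}M_m,\qquad \sigma_j=w_1+\dots+w_j,\qquad\sigma_0=0.$$
*Periodic transmission at rate* $r\in(0,1]$ mixes the periods $\lfloor1/r\rfloor$ and $\lceil1/r\rceil$ to achieve mean period $1/r$. Its long-run average of $P_k-\bar P$ is
$$\sum_{m\ge1}(1-mr)^+M_m.\tag{1}$$

For a packet price $\kappa>0$, consider the average cost of [1, Sec. V-C] without the irreducible term $\operatorname{tr}\bar P$:
$$\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\mathbb E\big[\operatorname{tr}(P_k-\bar P)+\kappa\gamma_k\big].$$
Let $J^*\le J_{\rm cum}\le J_{\rm per}$ be its infima over all, cumulative and periodic policies. Define the relative savings
$$g_{\rm cum}=1-J_{\rm cum}/J_{\rm per},\qquad g^*=1-J^*/J_{\rm per}.$$

We address two questions.

1) How far below (1) can a cumulative policy go?

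2) How does $g_{\rm cum}$ compare with $g^*$?

## III. The last innovations before a transmission

This section shows that no threshold sequence can select much unusually large recent innovation.

Let
$$a=q/2,\qquad U_i=\|\epsilon_i\|^2/q,\qquad S_j=a(U_1+\dots+U_j),\qquad B_j=S_j/(aj).$$
The $U_i$ have mean 1 and variance $2/q$, and $S_j$ is gamma distributed with shape $aj$ and unit scale. A *crossing time* is
$$\tau=\min\{j\ge1:S_j>d_j\},$$
where the $d_j\in[0,\infty]$ are deterministic and eventually zero. Thus $\tau$ is bounded, and $d_j$ corresponds to $\delta_j/2$. Define
$$\Lambda_m=\mathbb E\big[S_\tau-S_{(\tau-m)^+}\big]/a.$$

Let $V$ be an independent unit exponential variable. Multiplying a gamma density by its argument raises its shape by one, so
$$\mathbb E[U_i\,\psi(aU_i)]=\mathbb E[\psi(aU_i+V)]\tag{2}$$
for bounded $\psi$. This classical identity also underlies the truncated covariance formulas in [12], [2].

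Put $f_s(x)=e^{-x}x^s/\Gamma(s+1)$ and $f_s(\infty)=0$. Integration by parts gives
$$\Pr(S_j\le x)-\Pr(S_j+V\le x)=f_{aj}(x).\tag{3}$$

**Theorem 1.** Let $m\ge1$ and $\theta=\sqrt{2/(qm)}$.

1) Every crossing time satisfies $\Lambda_m\le m(1+\theta)^4$.

2) Some crossing time satisfies $\Lambda_m\ge m(1+\theta/3)$.

3) If $(d_j)$ is nonincreasing, then $\Lambda_m\le m+b_q$, where
$$b_q=\sup_{x\ge0}\sum_{j\ge1}f_{aj}(x).$$
For $m=1$ this is the least upper bound. Moreover, $b_1=2$ and $b_2=1$.

**Proof:** 1) Let
$$D_i=\min_{0\le l<m}\{d_{i+l}-(S_{i+l}-S_i)\}.$$
It is independent of $U_1,\dots,U_i$, and
$$\{i\le\tau<i+m\}=\{\tau\ge i,\ S_i>D_i\}.$$
The probabilities of these events sum over $i\ge1$ to $\mathbb E\min(\tau,m)\le m$. Since $\{\tau\ge i\}$ depends only on $U_1,\dots,U_{i-1}$, (2) gives
$$\Lambda_m=\sum_i\Pr(\tau\ge i,\ S_i+V>D_i)=\sum_i\mathbb E\big[\min(1,e^{S_i-D_i});\tau\ge i\big].$$

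We majorize the integrand by a step plus a function whose zeroth and first moments vanish. Define
$$\mu(x)=\begin{cases}e^x,&x\le0,\\ e^{-\theta x}\big[\theta^2(1+\theta)x-\theta(2+\theta)\big],&x>0,\end{cases}$$
with $\mu(-\infty)=0$. As $\mu\ge-\theta(2+\theta)$, we have
$$\min(1,e^x)\le(1+\theta)^2\mathbf 1(x>0)+\mu(x).$$
Hence
$$\Lambda_m\le(1+\theta)^2m+\sum_i\mathbb E[\mu(S_i-D_i);\tau\ge i].\tag{4}$$

Let $u_k=\sup_y|\mathbb E\mu(S_k-y)|$, and write $\mathbf 1(\tau\ge i)=1-\sum_{t<i}\mathbf 1(\tau=t)$. The increment $S_i-S_t$ is independent of $(U_1,\dots,U_t,D_i)$. So the $i$th summand in (4) is at most
$$u_i+\sum_{t<i}\Pr(\tau=t)\,u_{i-t}.$$
The sum in (4) is therefore at most $2\sum_{k\ge1}u_k$, which does not involve the thresholds.

For imaginary $s$, direct integration gives
$$\int e^{-sx}\mu(x)\,dx=\frac1{1-s}-\frac{\theta(2+\theta)}{\theta+s}+\frac{\theta^2(1+\theta)}{(\theta+s)^2}=\frac{(1+\theta)^2s^2}{(1-s)(\theta+s)^2}.$$
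At frequency $\xi$, the characteristic function of $S_k$ has modulus $z^{-ak}$, where $z=\sqrt{1+\xi^2}$. Fourier inversion and summation over $k$ yield
$$2\sum_{k\ge1}u_k\le\frac{(1+\theta)^2}{\pi}\int_{\mathbb R}\frac{z^2-1}{z(z^a-1)}\,\frac{d\xi}{\theta^2+\xi^2}.$$
Since $z^a-1\ge q(\sqrt z-1)$,
$$\frac{z^2-1}{z(z^a-1)}\le\frac{(z+1)(\sqrt z+1)}{qz}\le\frac{4+(\sqrt z-1)}q.$$
Also $\sqrt z-1\le\min(\xi^2/4,|\xi|^{1/2})$, so
$$\frac1\pi\int_{\mathbb R}\frac{\sqrt z-1}{\xi^2}\,d\xi\le\frac2\pi\Big(\frac14+2\Big)<2.$$
Consequently,
$$\Lambda_m\le(1+\theta)^2\Big(m+\frac4{q\theta}+\frac2q\Big)=m(1+\theta)^4.$$

2) Take $d_m=am$, $d_j=0$ for $j\ge2m$, and $d_j=\infty$ otherwise. By (2) and (3),
$$\Lambda_m=m\Pr(S_m+V>am)+m\Pr(S_m\le am)=m\big(1+f_{am}(am)\big).$$
Stirling's inequality and $am\ge1/2$ give $f_{am}(am)\ge e^{-1/6}/\sqrt{2\pi am}>\theta/3$.

3) Now $\{\tau>j\}=\{S_j\le d_j\}$. Wald's identity gives $\mathbb ES_\tau/a=\mathbb E\tau$, and (2) gives
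$$\mathbb ES_{(\tau-m)^+}/a=\sum_{j\ge m}\mathbb E[U_{j-m+1};\tau>j]=\sum_{j\ge m}\Pr(S_j+V\le d_j).$$
By (3),
$$\Lambda_m=\mathbb E\min(\tau,m)+\sum_{j\ge m}f_{aj}(d_j).\tag{5}$$

Let $j_0$ be the first index with $d_{j_0}\le aj_0$, and let $x=\max(d_{j_0},a(j_0-1))$. For every $j$, the point $x$ lies between $d_j$ and the mode $aj$ of the unimodal function $f_{aj}$. Thus $f_{aj}(d_j)\le f_{aj}(x)$, which proves the bound. Taking $d_j=x$ for $j<N$ and $d_j=0$ afterwards, with $x$ arbitrary and $N\to\infty$, shows by (5) that it is sharp for $m=1$.

Finally, $\sum_{k\ge0}f_{s+k}(x)$ telescopes to the gamma distribution function of shape $s$, which increases to 1. The sum defining $b_2$ is one such series, with $s=1$. The sum defining $b_1$ consists of two, with $s=1/2$ and $s=1$. □

**Remark 1.** The largest value of $\Lambda_m-m$ has order $\sqrt m$ for general thresholds and is bounded for nonincreasing ones. General stopping times admit no bound at all: stopping at the first $U_j>u$ gives $U_\tau>u$.

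## IV. A lower bound for the MSE matrix

This section converts Theorem 1 into a bound on estimation quality.

Fix a cumulative policy. Condition on everything up to a transmission, and restart the clock there. Until the next transmission the center observes only silence, so the thresholds of this *cycle* are deterministic.

The cycle length $\tau$ depends only on the norms of the new innovations. Given these norms, their directions are independent and uniform. Hence, as in [1, Thm. 1], the MMSE estimate at age $j<\tau$ is $A^j\hat x^L_0$. Its error is the sum of the independent local error and
$$e_j=\sum_{i=1}^jA^{j-i}G\epsilon_i.$$
Averaging over the directions gives
$$\mathbb E[P_j-\bar P;\tau>j]=\mathbb E\Big[\sum_{i=1}^jU_iM_{j-i+1};\tau>j\Big].\tag{6}$$

Put
$$L_m=m\big(1+\sqrt{2/(qm)}\big)^4.$$

**Theorem 2.** Let $p_0\ge p_1\ge\dots\ge0$ sum to one. Under Assumptions 1 and 2, every cumulative policy satisfies
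$$\sum_{k\ge0}p_k\,\mathbb E[P_k-\bar P]\ \ge\ \sum_{m\ge1}(1-L_mr)^+M_m,\qquad r=\sum_{k\ge0}p_k\,\mathbb E\gamma_k.\tag{7}$$
For monotone policies, $L_m$ may be replaced by $m+b_q$.

**Proof:** First let $p_k=1/N$ for $k<N$. Set $\delta_k=0$ for $k\ge N$. This changes neither side of (7) and preserves monotonicity. The cycles starting before $N$ are then conditionally crossing times. Their lengths sum to $N$, and their expected number is $Nr$.

Summing (6) over $j$, one cycle contributes to the coefficient of $M_m$ the conditional expectation
$$\mathbb ES_{(\tau-m)^+}/a=\mathbb E\tau-\Lambda_m.$$
This is nonnegative, and by Theorem 1 it is at least $\mathbb E\tau-L_m$. The total coefficient is thus at least $(N-L_mNr)^+$, which proves (7) in this case.

General weights are a mixture of these uniform weights, with mixing probabilities $N(p_{N-1}-p_N)$. Since $(1-L_mr)^+$ is convex in $r$, Jensen's inequality gives (7). For monotone policies, use part 3 of Theorem 1. □

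The bound is the periodic formula (1) with $m$ replaced by $m+O(\sqrt m)$, or by $m+b_q$ for the policies optimized in [1]. The weights $p_k=(1-\alpha)\alpha^k$ cover the discounted criterion.

**Corollary 1.** Let a cumulative policy have long-run rate $r>0$. Then periodic transmission at rate
$$\min\{1,(1+\sqrt{2/q})^4r\}$$
has no larger long-run MSE in any direction. For monotone policies the factor may be replaced by $1+b_q$, and no smaller factor works for all systems with innovation dimension $q$.

**Proof:** Compare (7) with (1), using $L_m\le mL_1$ and $m+b_q\le m(1+b_q)$.

For sharpness take $A=0$ and $C=Q=R=I_q$. Repeating one crossing time gives the excess matrix $(1-\Lambda_1r)W$, which periodic transmission matches only at rates of at least $\Lambda_1r$. By Theorem 1, nonincreasing thresholds bring $\Lambda_1$ arbitrarily close to $1+b_q$. □

**Remark 2.** Reweighting the statistic does not escape the bound. Replace $\|\epsilon_i\|^2$ by $\epsilon_i'H\epsilon_i$ for a fixed nonzero $H\ge0$, and rotate the innovations so that $H$ is diagonal. Sign symmetry removes all cross terms from the MSE matrix. Given all other coordinates, the cycle length is a crossing time for the remaining coordinate. Applying Theorem 1 with $q=1$ to each coordinate gives (7) with $L_m=m(1+\sqrt{2/m})^4$.

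## V. The optimal cost when communication is expensive

This section compares $g_{\rm cum}$ with $g^*$. We reduce the problem to one cycle, bound the gain within a cycle, and then state the comparison.

### A. Reduction to one cycle

Let $\rho=\limsup_m\|A^mG\|^{1/m}$. It is the spectral radius of $A$ when $(A,G)$ is controllable.

**Lemma 1.** If $\rho\ge1$, there is an odd integer $\nu\ge1$ such that:

1) if $\rho=1$, then $\sigma_j=c_0j^\nu+O(j^{\nu-1})$ with $c_0>0$, and $w_j=O(j^{\nu-1})$;

2) if $\rho>1$, then $\sigma_j\asymp j^{\nu-1}\rho^{2j}$.

**Proof:** For $m\ge n$, the Jordan form gives $A^mG=\sum_z z^m\Pi_z(m)$, with distinct nonzero eigenvalues $z$ and nonzero matrix polynomials $\Pi_z$. Let $k_0$ be the largest degree among those $z$ of maximal modulus $\bar\rho$, and put $\nu=2k_0+1$. Then
$$A^mG=m^{k_0}\bar\rho^{\,m}(H_m+o(1)),$$
where $H_m$ is a nontrivial combination of at most $n$ distinct unimodular exponentials. It is bounded. By invertibility of the Vandermonde matrix, any $n$ consecutive values of $\|H_m\|^2$ have a sum bounded away from zero. This proves $\bar\rho=\rho$ and part 2.

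If $\rho=1$, expand $w_{m+1}=\|A^mG\|_F^2$. The diagonal terms with $|z|=1$ form a polynomial of degree $2k_0$ with positive leading coefficient. Every other term is either summable or has partial sums $O(j^{2k_0})$, by summation by parts. □

Suppose $\rho\ge1$. Then $\sigma_j$ increases strictly to infinity. For $\ell>0$ let $T_\ell=\min\{j:\sigma_j\ge\ell\}$. Define $\lambda$ by
$$\sum_{j\ge0}(\lambda-\sigma_j)^+=\kappa.$$
We have $\kappa+\sum_{j<t}\sigma_j\ge\lambda t$ for every $t$, with equality at $t=T_\lambda$. Thus $J_{\rm per}=\lambda$, and $T_\lambda$ is an optimal period.

For a level $\ell>0$, define
$$v_j=\sum_{i=1}^jw_{j-i+1}U_i,\qquad X_t=\sum_{j=0}^{t-1}(\ell-v_j),\qquad \Delta(\ell)=\sup_\tau\mathbb EX_\tau-\sum_{j\ge0}(\ell-\sigma_j)^+,$$
where the supremum is over crossing times.

**Lemma 2.** Let $\rho\ge1$.

1) If $\ell\le\lambda$ and $\Delta(\ell)\le(\lambda-\ell)T_\ell$, then $J_{\rm cum}\ge\ell$.

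2) With $\ell=\lambda$, every crossing time satisfies $g_{\rm cum}\ge(\mathbb EX_\tau-\kappa)/(\lambda\,\mathbb E\tau)$.

**Proof:** By (6), the expected cost of a cycle is $\kappa+\ell\,\mathbb E\tau-\mathbb EX_\tau$. In part 1,
$$\mathbb EX_\tau\le\sum_{j<T_\ell}(\lambda-\sigma_j)\le\kappa,$$
so each cycle costs at least $\ell\,\mathbb E\tau$. Sum over cycles as in Theorem 2. For part 2, repeat $\tau$ and apply the renewal-reward theorem. □

### B. The gain within one cycle

**Lemma 3.** If $\rho=1$, then $\Delta(\ell)\le(1+o(1))\,\ell/(q\nu)$ as $\ell\to\infty$.

**Proof:** Write $T=T_\ell$. Lemma 1 and the Marcinkiewicz–Zygmund inequality give, for each fixed $k\ge2$,
$$\sigma_j/\ell=(j/T)^\nu+O(1/T)\quad(j\le2T),\qquad \|v_j-\sigma_j\|_{L^k}=O(j^{\nu-1/2})\quad(j\ge1).\tag{8}$$

*Late crossings.* For large $T$ and $j\ge2T$ we have $\sigma_j\ge3\ell/2$. So $\Pr(v_j<\ell)=O(j^{-2})$, by (8) with $k=4$. Replacing $\tau$ by $\min(\tau,2T)$ therefore lowers $\mathbb EX_\tau$ by at most $O(\ell/T)$. Assume from now on that $\tau\le2T$.

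*Early crossings.* Put $h=\lceil T^{3/4}\rceil$, $t=T-\lceil T^{7/8}\rceil$ and
$$\hat\tau=\min\big(T+h,\ \min\{j>t:S_j>d_j\}\big).$$
Let $F$ be the event that $|v_j-\sigma_j|\le\ell T^{-1/3}$ for all $j\le2T$. By (8) with $k=30$, $\Pr(F^c)=O(T^{-4})$. On $F$,
$$(\ell-v_j)/\ell=1-(j/T)^\nu+O(T^{-1/3}).$$

So on $F$, for large $T$, the sequence $X$ increases on $[0,T-h]$ and decreases on $[T+h,2T]$. It rises by at least a constant times $\ell T^{3/4}$ on $[t,T-h]$, and varies by $O(\ell T^{1/2})$ on $[T-h,T+h]$. Checking the cases $\tau\le t$, $t<\tau\le T+h$ and $\tau>T+h$ gives $X_\tau\le X_{\hat\tau}$ on $F$.

The $L^2$ norm of $\sum_{j<2T}|\ell-v_j|$ is $O(\ell T)$. The Cauchy–Schwarz inequality on $F^c$ now gives
$$\mathbb EX_\tau\le\mathbb EX_{\hat\tau}+O(\ell/T).$$

*The remaining window.* The time $\hat\tau$ is a function of $(S_i)_{i\ge t}$. For $t<j<T+h$, exchangeability shows that the conditional mean $\bar v_j$ of $v_j$ given these sums satisfies
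$$\bar v_j-\sigma_j=(\sigma_j-\sigma_{j-t})(B_t-1)+\sum_{i=t+1}^jw_{j-i+1}(U_i-1).$$
Uniformly in $j$, the first coefficient is $(1+o(1))\ell$, and the last sum has $L^4$ norm $o(\ell/\sqrt T)$. Thus $Z_j=\sqrt T(\sigma_j-\bar v_j)/\ell$ is bounded in $L^4$ and converges in law to $Z\sim\mathcal N(0,2/q)$.

With $\zeta_j=\sqrt T(\ell-\sigma_j)/\ell$, we obtain
$$\frac{\Delta(\ell)}\ell\le o(1)+\frac1{\sqrt T}\sum_{t<j<T+h}\big[\mathbb E(\zeta_j+Z_j)^+-\zeta_j^+\big].$$
Since $\mathbb EZ_j=0$, each summand lies between 0 and
$$\mathbb E(|Z_j|-|\zeta_j|)^+=O\big((1+|\zeta_j|)^{-3}\big).$$
By (8), $|\zeta_j|\ge|j-T|/\sqrt T-o(1)$, and $\zeta_j\to-\nu u$ when $(j-T)/\sqrt T\to u$. By dominated convergence, the normalized sum tends to
$$\int_{\mathbb R}\big[\mathbb E(Z-\nu u)^+-(-\nu u)^+\big]du=\frac{\mathbb EZ^2}{2\nu}=\frac1{q\nu}.\tag{9}$$
□

**Lemma 4.** If $\rho>1$, then $\Delta(\ell)=O(\ell/\sqrt{T_\ell})$ as $\ell\to\infty$.

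**Proof:** Write $T=T_\ell$. Lemma 1 gives
$$\sigma_j/\ell=O(\rho^{2(j-T)})\quad(j\le T),\qquad \ell/\sigma_j=O(\rho^{2(T-j)})\quad(j\ge T).\tag{10}$$
By (2), for $1\le i\le j$,
$$\mathbb E[U_i;\tau>j]=\Pr\big(S_l+V\mathbf 1(l\ge i)\le d_l\text{ for all }l\le j\big),$$
which is smallest at $i=1$. Hence $\mathbb EX_\tau\le\sum_j\phi_j$, where
$$\phi_j=\mathbb E[\ell-\sigma_jU_1;\tau>j].$$

Put $t=\lfloor T/2\rfloor$, $p=\Pr(\tau\le t)$ and $\tilde p=\mathbb E[U_1;\tau\le t]$. Hölder's inequality gives $\tilde p=O(p^{3/4})$. We sum $\phi_j-(\ell-\sigma_j)^+$ over three ranges.

For $j<3T/4$, use $\phi_j\le\ell\Pr(\tau>j)$. At least $T/4$ of these indices are $\ge t$, so by (10) this range contributes at most
$$O(\ell\rho^{-T/2})-\ell pT/4.$$

For $j\ge3T/4$, let $s_j=\min(\sigma_j,2\ell)$ and $F_j=\{S_l\le d_l\text{ for }t<l\le j\}$. Then $\{\tau>j\}=F_j\setminus\{\tau\le t\}$, and $\mathbb E[U_1;F_j]=\mathbb E[B_t;F_j]$ by exchangeability. Therefore
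$$\phi_j\le\mathbb E(\ell-s_jB_t)^++s_j\tilde p.\tag{11}$$

If also $\sigma_j<2\ell$, (11) gives
$$\phi_j-(\ell-\sigma_j)^+\le\sigma_j(\mathbb E|B_t-1|+\tilde p).$$
By (10), these terms sum to at most $O(\ell)(T^{-1/2}+p^{3/4})$.

If instead $\sigma_j\ge2\ell$, (11) and Chebyshev's inequality give $\phi_j\le O(\ell)(T^{-1}+p^{3/4})$. Directly from its definition,
$$\phi_j\le\ell\Pr(U_1\le\ell/\sigma_j)=O(\ell)(\ell/\sigma_j)^{1/2}.$$
Take the geometric mean of these two bounds with weights $2/3$ and $1/3$. By (10), these terms sum to at most $O(\ell)(T^{-2/3}+p^{1/2})$.

The total is at most $c\ell(T^{-1/2}+\sqrt p)-\ell pT/4$ for a constant $c$. Since $c\sqrt p-pT/4\le c^2/T$, the lemma follows. □

### C. Comparison with optimal triggering

**Theorem 3.** Fix a system satisfying Assumptions 1 and 2, and use the average cost.

1) If $\rho<1$, then $\kappa_0=\sum_mL_mw_m$ is finite, and $g_{\rm cum}=0<g^*$ for all $\kappa\ge\kappa_0$.

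2) If $\rho=1$, then, as $\kappa\to\infty$ with $T=T_\lambda$,
$$g_{\rm cum}\sim\frac1{q\nu T},\qquad\liminf g^*>0.$$

3) If $\rho>1$, then, as $\kappa\to\infty$ with $T=T_\lambda$,
$$0<\limsup T^{3/2}g_{\rm cum}<\infty,\qquad\liminf Tg^*>0.$$

In particular, in every case,
$$\lim_{\kappa\to\infty}\frac{J_{\rm per}-J_{\rm cum}}{J_{\rm per}-J^*}=0.$$
All statements remain true if $J_{\rm cum}$ is the infimum over monotone policies.

**Proof:** *Part 1.* The $w_m$ decay geometrically, so $\kappa_0$ and $\sigma_\infty=\sum_m w_m$ are finite. By (7), the average cost of a cumulative policy over any finite horizon is at least $\sigma_\infty+(\kappa-\kappa_0)r$, where $r$ is its rate over that horizon. Long periods approach the cost $\sigma_\infty$. Hence $J_{\rm cum}=J_{\rm per}=\sigma_\infty$ for $\kappa\ge\kappa_0$.

Now use the memoryless innovation trigger $\gamma_k=\mathbf 1(U_k>u)$ (cf. [13]), of rate $r=\Pr(U_1>u)$. It depends only on norms, so the argument for (6) gives
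$$\mathbb E\operatorname{tr}(P_k-\bar P)=\sum_{m=1}^kw_m\,\mathbb E[U_1;U_1\le u]\,(1-r)^{m-1}\le\sigma_\infty(1-ur).\tag{12}$$
Its cost is below $\sigma_\infty$ once $u>\kappa/\sigma_\infty$.

*Upper bounds on $g_{\rm cum}$.* Apply part 1 of Lemma 2. If $\rho=1$, use Lemma 3 with $\ell=\lambda(1-c/T)$ and any $c>1/(q\nu)$. If $\rho>1$, use Lemma 4 with $\ell=\lambda(1-cT^{-3/2})$ and a large constant $c$. In both cases $T_\ell\sim T$, so the hypothesis holds for large $\kappa$.

*Lower bounds on $g_{\rm cum}$.* Apply part 2 of Lemma 2, noting that $\mathbb E[v_j\mid B_j]=\sigma_jB_j$.

If $\rho=1$, fix $K>0$ and take
$$d_j=aT^\nu j^{1-\nu}\qquad\text{for }|j-T|\le K\sqrt T,\tag{13}$$
with $d_j=\infty$ before this window and $d_j=0$ after it. These thresholds are nonincreasing. Outside the window, $\mathbb E[\lambda-v_j;\tau>j]=(\lambda-\sigma_j)^+$. Inside it, $\{\tau>j\}=\{B_j\le(T/j)^\nu\}$, so (8) gives
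$$\mathbb E[\lambda-v_j;\tau>j]=\lambda\,\mathbb E\big(1-(j/T)^\nu B_j\big)^++O(\lambda/T).$$
By the central limit theorem and bounded convergence, $(\mathbb EX_\tau-\kappa)/\lambda$ tends to the integral (9) restricted to $[-K,K]$. Also $\mathbb E\tau\sim T$. Letting $K\to\infty$ gives $\liminf Tg_{\rm cum}\ge1/(q\nu)$.

If $\rho>1$, consider the prices $\kappa=\sum_{j<T}(\sigma_T-\sigma_j)$, for which $\lambda=\sigma_T$. Take $d_j=\infty$ for $j<T$, $d_T=aT$, and $d_j=0$ afterwards. Then $\mathbb E\tau\le T+1$ and
$$\mathbb EX_\tau-\kappa=\lambda\,\mathbb E(1-B_T)^+\sim\lambda/\sqrt{\pi qT}.$$

*Lower bounds on $g^*$.* We modify the periodic policy by a single test, in the spirit of rollout [7]. Let $h=\lfloor T/3\rfloor$ if $\rho=1$, and $h=1$ if $\rho>1$. By Lemma 1 there is a constant $c_1$ such that, for large $\kappa$,
$$\sigma_l\le\lambda/2,\qquad\sigma_{T+l}\le c_1\lambda\qquad(0\le l<h).$$

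Let $\Sigma=M_1+\dots+M_T$, the covariance of $e_T$, and let $\beta=1/(4c_1)$. Transmit at age $T$ unless $e_T'\Sigma^\dagger e_T\le\beta$, in which case transmit at age $T+h$. Postponement has probability $p\ge\Pr(\chi_n^2\le\beta)>0$.

After postponement, the excess error of the predictor at age $T+l$ has conditional mean square
$$\|A^le_T\|^2+\sigma_l\le\beta\operatorname{tr}\big(A^l\Sigma(A^l)'\big)+\sigma_l\le\beta\sigma_{T+l}+\sigma_l\le3\lambda/4.$$
With the predictor, a cycle thus has mean cost at most $\lambda T+3\lambda ph/4$ and mean length $T+ph$. The MMSE estimator can only do better, so
$$g^*\ge\frac{ph}{4(T+ph)}.$$
This proves the bounds on $g^*$.

The stated limit follows from parts 1–3. The last assertion holds because all cumulative policies constructed here are monotone. □

**Remark 3.** For every system with $\rho<1$, the scheme can be improved by an unbounded factor in rate. By (7) and (12), a cumulative policy that matches the long-run MSE of the memoryless trigger of rate $r$ needs rate at least $(\sigma_\infty/\kappa_0)ur$. Here $u\sim(2/q)\ln(1/r)$ as $r\to0$.

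## VI. Illustrative example

This section applies the results to the system simulated in [1]:
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad C=\begin{bmatrix}1&1\\0&1.3\end{bmatrix},\qquad Q=5I_2,\qquad R=2I_2.$$
Here $q=2$. From $\hat P=A\bar PA'+Q$ we get $W_{22}=5$. Hence $w_m\sim5m^2$, $\nu=3$ and $T\sim(4\kappa/5)^{1/4}$.

By Theorem 3, the best thresholds save a fraction $(1+o(1))/(6T)$ of the periodic cost. By (13), the explicit thresholds $\delta_j=2T^3/j^2$, used on a slowly widening window around $T$, attain this. By (1) and (7), the least excess MSE of a cumulative policy at rate $r\to0$ is $(1+o(1))\frac5{12}r^{-3}$, the same as for periodic transmission.

A single test of the actual error does better. At age $s$, let $Y$ be the first coordinate of $e_s$ divided by its standard deviation. Let $z_0\approx0.6745$ be the median of $|Y|$. Transmit at once if $|Y|>z_0$, and otherwise at age $2s$. The rate is $r=2/(3s)$.

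For $s\le j<2s$, let $c_j=\mathbb E[e_jY]$. With $\varphi$ the standard normal density, Gaussian regression gives
$$\mathbb E[\|e_j\|^2;|Y|\le z_0]=\sigma_j/2-2z_0\varphi(z_0)\|c_j\|^2,\qquad 2z_0\varphi(z_0)\approx0.4287.$$
As $s\to\infty$ with $j=us$, the first coordinates of $e_j$ and $e_s$ have covariance asymptotic to
$$5s^3\int_0^1(u-y)(1-y)\,dy=5s^3(3u-1)/6.$$
Thus $\|c_j\|^2\sim5s^3(3u-1)^2/12$, while $\sigma_j\sim5s^3u^3/3$. The expected error per cycle is asymptotic to $\frac5{12}s^4\big(\frac{17}2-26z_0\varphi(z_0)\big)$. The excess MSE is therefore asymptotic to
$$\frac{17/2-26z_0\varphi(z_0)}{(3/2)^4}\cdot\frac5{12}r^{-3}\approx0.578\cdot\frac5{12}r^{-3}.$$

At all sufficiently low rates of this form, the test has at least 42% less excess MSE than every cumulative policy of the same rate. Optimizing $s$ gives $\liminf g^*\ge1-0.58^{1/4}>0.12$, whereas $g_{\rm cum}\to0$.

## VII. Summary and conclusions

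For linear Gaussian systems with a steady-state local filter, we have bounded what threshold design can achieve in cumulative innovation-driven communication. An inequality for arbitrary crossing boundaries yields a lower bound on the MSE matrix and limits the saving in rate over periodic transmission to a constant factor. That factor is exact for nonincreasing thresholds; for general thresholds we do not claim the best constant.

Under the average cost, the scheme recovers a vanishing share of the benefit of event triggering as packets become expensive, for every fixed system. In that regime, recovering a fixed share requires a different triggering statistic.
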